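# Sharp Alignment and Reduction for Certified Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient information tightens randomized smoothing certificates for regression, provided that the resulting worst-case problem can be solved. The alignment and reduction theorem of Zhang and Frank makes this problem tractable for Gaussian noise, $\ell_2$ perturbations, mean smoothing, and constraints on the mean, variance and range. In this work, we remove each of these restrictions and prove converse results. Alignment holds for arbitrary constraints on the joint law of the output and the noise magnitude, and for every monotone aggregator, if and only if the noise is isotropic and unimodal. For such noise, the exact certificate for the mean given the output law and the gradient reduces to two variables. A reduction to one variable forces Gaussian noise. Under Gaussian noise we determine exactly when one perturbation is worse than another, which places the worst case in every $\ell_q$ ball on an explicit curve. For the $\ell_2$ ball we find the unique worst-case function. The certified radius can exceed those of the moment-based and distribution-based certificates by an unbounded factor.

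## 1 Introduction

A regressor used in a safety-critical system should come with a guarantee that small input perturbations cannot move its prediction far. Randomized smoothing provides such guarantees for arbitrary models (Cohen et al., 2019). One evaluates the model on noisy inputs, records some statistics, and bounds the shift of the smoothed prediction over all models with those statistics. Richer statistics give better certificates, but they also give a harder optimization problem.

The gradient of the smoothed prediction is a particularly useful statistic. It breaks the rotational symmetry of the problem, so the worst direction of attack has to be found. Zhang and Frank (2026, Theorems 5.5 and H.1) address this for a bounded regressor with given mean, variance bound and gradient. Their theorem says that a worst-case perturbation is parallel to the gradient (*alignment*), and that a worst-case function depends only on the coordinate in that direction (*reduction*).

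Their argument charges a misaligned perturbation against the variance budget. It therefore does not cover quantiles, tail bounds or the full output distribution, although the same samples estimate all of these. It also does not cover medians, trimmed means, non-Gaussian noise, or threat models other than the $\ell_2$ ball.

In this work, we replace the variance argument by a rearrangement that preserves both the output distribution and the gradient. Theorem 5.2 proves alignment for all such statistics and aggregators, and characterizes the noise for which it holds. Theorem 5.4 reduces the exact certificate to a convex problem in at most two multipliers. It also shows that, among smooth positive noise densities, the statement of Zhang and Frank holds only for isotropic Gaussians. Theorem 5.5 extends alignment to arbitrary threat sets under Gaussian noise. Finally, we solve the $\ell_2$ problem explicitly and make the certificate valid at every sample size.

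## 2 Related Work

**Certification with gradients.** Mohapatra et al. (2020) and Levine et al. (2020) derive the tight $\ell_2$ certificate for a Gaussian-smoothed $[0,1]$-valued function from its value and gradient. Their worst-case function is the indicator of a slab. Mohapatra et al. also show that the certified radius is monotone in the angle to the gradient, and they treat the $\ell_1$ and $\ell_\infty$ balls through convexity of the certified region. Together with Zhang and Frank (2026), these are the closest results to ours. All three papers derive their explicit certificates for Gaussian noise and at most two output moments. Our results allow any output statistics and need no convexity.

**Certification with distributions.** Kumar et al. (2020) certify a smoothed score from its whole distribution, without gradient information. Chiang et al. (2020) and Rekavandi et al. (2024) certify medians and trimmed means. Yang et al. (2020) and Zhang et al. (2020) study non-Gaussian noise, while Li et al. (2022) and Ettedgui et al. (2022) collect statistics under several noise distributions. We locate the worst perturbation when a gradient is combined with information of these kinds.

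**Rearrangements.** Our main construction is a partial version of polarization (Baernstein and Taylor, 1976; Brock and Solynin, 2000). Orderings generated by reflections are studied by Eaton and Perlman (1977), and Ettedgui et al. (2022) use a reflection to find the best attack on a fixed conical classifier. The additional difficulty here is to keep the gradient exactly fixed. Lemma A.2 combines the description of extreme points by Ryff (1967) with the proof of Lyapunov's theorem by Lindenstrauss (1966).

## 3 Preliminaries

**Notation and Setup.** Let $d\ge2$, write $\|\cdot\|$ for the Euclidean norm, and place the nominal input at the origin. Base regressors are bounded Borel functions $f:\mathbb R^d\to\mathbb R$, identified when they agree almost everywhere.

The noise $X$ has a positive, locally Lipschitz density $p$ with $\int\|\nabla p\|<\infty$. Its score and likelihood ratio are
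$$s(x)=-\nabla\log p(x),\qquad L_\delta(x)=p(x-\delta)/p(x).$$
The noise is *isotropic* if $p(x)$ depends only on $\|x\|$, and it is also *unimodal* if this dependence is nonincreasing. Examples are Gaussian noise, Student noise and $p\propto e^{-\|x\|}$. We normalize Gaussian noise to $\mathcal N(0,I)$. For $\mathcal N(0,\Sigma)$, replace a perturbation $\delta$ by $\Sigma^{-1/2}\delta$ and a gradient $G$ by $\Sigma^{1/2}G$.

Throughout, $Z$ is a standard normal variable with distribution function $\Phi$. We write $Q_\nu$ and $Q_Y$ for the quantile functions of a law $\nu$ and a variable $Y$, and we set $\operatorname{sign}(0)=1$. The relation $Y\le_{\rm st}Y'$ means that $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for all nondecreasing $\psi$.

**Randomized Smoothing.** An *aggregator* is a real functional $\mathcal T$ of a law that is nondecreasing for $\le_{\rm st}$. Means, quantiles and trimmed means are aggregators. The smoothed regressor is
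$$g_f(\delta)=\mathcal T\big(\text{law of }f(X+\delta)\big).$$

**Threat Model and Certification Goal.** For a nonempty class $\mathcal F$ of base regressors, the worst upward and downward shifts are
$$\Delta^\pm(\delta)=\sup_{f\in\mathcal F}\ \pm\big(g_f(\delta)-g_f(0)\big).$$
A set of perturbations is certified at tolerance $\epsilon$ if both shifts are at most $\epsilon$ on it.

## 4 Certification via Worst-Case Analysis

### 4.1 Constraint Specifications

**Output statistics.** The *output law* $\nu_f$ is the law of $f(X)$. The *profile* $\pi_f$ is the joint law of $(\|X\|,f(X))$. For isotropic $p$, the profile determines the output law under every other isotropic noise density. For Gaussian noise, it also determines all iterated Laplacians of $\delta\mapsto\mathbb Ef(X+\delta)$ at the origin.

**Gradient.** Fix a nondecreasing $h:\mathbb R\to\mathbb R$ and put
$$G_f=\nabla_\delta\,\mathbb E\,h(f(X+\delta))\big|_{\delta=0}=\mathbb E\big[h(f(X))\,s(X)\big].$$
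*Mean smoothing* is the case where $\mathcal T$ is the mean and $h(y)=y$. For median smoothing with median $m$, the natural choice is $h(y)=\mathbf 1\{y>m\}$.

**Function classes.** A *profile class* is a nonempty set
$$\mathcal F=\{f:\ \pi_f\in\mathcal C,\ G_f=G\},$$
where $\mathcal C$ is an arbitrary set of laws. It is a *law class* if the first condition involves only $\nu_f$. The setting $(E,C,G)+M$ of Zhang and Frank is mean smoothing over the law class
$$\mathbb Ef(X)=E,\qquad \operatorname{Var}f(X)\le C,\qquad |f|\le M,\qquad G_f=G.\tag{1}$$
We write $\gamma=\|G\|$, and $u=G/\gamma$ when $G\ne0$.

The substitutions $f\to-f$, $h(y)\to-h(-y)$, $\mathcal T(Y)\to-\mathcal T(-Y)$ and $G\to-G$ exchange $\Delta^+$ and $\Delta^-$. We therefore state results for $\Delta^+$. A two-sided certificate must evaluate both shifts, which differ in general.

### 4.2 Methodology: Rearrangement

We say that $\delta'$ *dominates* $\delta$ on $\mathcal F$ if for every $f\in\mathcal F$ there is $f'\in\mathcal F$ with
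$$\nu_{f'}=\nu_f,\qquad f(X+\delta)\le_{\rm st}f'(X+\delta').$$
This implies $\Delta^+(\delta)\le\Delta^+(\delta')$ for all aggregators at once. We prove domination by constructing $f'$ directly from $f$.

Our proof is independent of that of Zhang and Frank. The last step of their Theorem H.1 compares univariate problems with different prescribed gradients and treats the larger gradient as more favorable. That step needs justification, since at fixed variance the optimal value need not be monotone in the gradient (see their Corollary 5.4). The results below give a complete proof of their statement as a special case.

## 5 Worst Case Function

### 5.1 Warm-up: A Single Reflection

For a unit vector $n$, let $\bar x=x-2(n\cdot x)n$. Call $n$ a *mirror* of $p$ if, for every $y\perp n$, the function $t\mapsto p(y+tn)$ is even and is nonincreasing for $t\ge0$.

**Proposition 5.1 (Gradient-Preserving Polarization).** *Let $n$ be a mirror of $p$. Suppose that $n\cdot G_f\ge0$ and $n\cdot\delta'\ge0$, and let $\delta=\overline{\delta'}$. Then there is $f'$ with*
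$$\pi_{f'}=\pi_f,\qquad G_{f'}=G_f,\qquad f(X+\delta)\le_{\rm st}f'(X+\delta').$$
*If the noise is Gaussian and both inner products are positive, then also $\mathbb Ef(X+\delta)<\mathbb Ef'(X+\delta')$.*

*Proof.* Let $H=\{x:n\cdot x>0\}$, and put
$$w(x)=-n\cdot\nabla p(x),\qquad D(x)=h(f(x))-h(f(\bar x)).$$
Under the reflection, $w$ is odd and the part of $\nabla p$ orthogonal to $n$ is even. Moreover $w\ge0$ almost everywhere on $H$. In particular, $n\cdot G_f=\int_HDw$.

Let $A=\{x\in H:f(x)>f(\bar x)\}$. Since $D\ge0$ on $A$ and $D\le0$ on $H\setminus A$, we have $\int_ADw\ge n\cdot G_f\ge0$. By continuity there is $\rho\in[0,\infty]$ such that $S=A\cap\{\|x\|<\rho\}$ satisfies $\int_SDw=n\cdot G_f$. Let $\bar S$ be the reflection of $S$, and define
$$f'(x)=\begin{cases}f(x),&x\in S\cup\bar S,\\ f(\bar x),&\text{otherwise.}\end{cases}$$

On each pair $\{x,\bar x\}$, this either keeps or exchanges the two values of $f$. Hence it preserves the profile and the part of the gradient orthogonal to $n$. The remaining component is also preserved:
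$$n\cdot G_{f'}=\int_SDw-\int_{H\setminus S}Dw=2\int_SDw-\int_HDw=n\cdot G_f.$$

Finally, $f(X+\delta)$ has the same law as $f(\overline{X+\delta'})$. For nondecreasing $\psi$ we therefore get
$$\mathbb E\psi(f'(X+\delta'))-\mathbb E\psi(f(X+\delta))=\int_S\big[\psi(f(x))-\psi(f(\bar x))\big]\big[p(x-\delta')-p(\bar x-\delta')\big]\,dx.$$
The first factor is nonnegative because $S\subseteq A$. The second is nonnegative because $x-\delta'$ and $\bar x-\delta'$ differ only along $n$, and $|n\cdot x-n\cdot\delta'|\le n\cdot x+n\cdot\delta'$. In the strict case, $S$ has positive measure and both factors are positive for $\psi(y)=y$. ∎

### 5.2 General Noise Setting

**Theorem 5.2 (Alignment).**

1. *Let the noise be isotropic and unimodal. If $\|\delta\|=\|\delta'\|$ and $G\cdot\delta\le G\cdot\delta'$, then $\delta'$ dominates $\delta$ on every profile class with gradient $G$. In particular, for $G\neq0$ and every aggregator,*
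$$\Delta^+(\delta)\le\Delta^+(\|\delta\|\,u)\quad\text{for all }\delta.\tag{2}$$
2. *Conversely, let $p$ be $C^1$. If (2) holds for mean smoothing in every profile class with $G\ne0$, then the noise is isotropic and unimodal.*

*Proof.* For isotropic unimodal noise, every unit vector is a mirror. If $\delta\ne\delta'$, take $n=(\delta'-\delta)/\|\delta'-\delta\|$. Then $\overline{\delta'}=\delta$, $n\cdot G\ge0$ and $n\cdot\delta'>0$, so Proposition 5.1 gives part 1. Part 2 is proved in Appendix B.1. ∎

The search over the $\ell_2$ ball of radius $R$ thus reduces to the segment $\{ru:0\le r\le R\}$. Noise with fewer symmetries, such as Laplace noise, obeys a discrete form of alignment.

**Corollary 5.3.** *Let $p$ be log-concave and invariant under signed permutations of the coordinates. On any profile class, every $\delta$ is dominated by a signed permutation $\delta'$ of itself with $G_i\delta_i'\ge0$ for all $i$, and $|\delta'_i|\ge|\delta'_j|$ whenever $|G_i|>|G_j|$.*

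*Proof.* An even log-concave function on a line is nonincreasing away from zero, so $e_i$ and $(e_i-e_j)/\sqrt2$ are mirrors. Orient the axes so that all $G_i\ge0$. Use Proposition 5.1 to flip each negative $\delta_i$, and then to exchange $\delta_i<\delta_j$ whenever $G_i>G_j$. Each exchange strictly increases $G\cdot\delta$, so the process ends. Domination is transitive. ∎

We next evaluate the worst case for mean smoothing. Call $(\nu,G)$ *feasible* if some $f$ has $\nu_f=\nu$ and $G_f=G$, and let
$$V_\nu(G,\delta)=\sup\{\mathbb Ef(X+\delta):\ \nu_f=\nu,\ G_f=G\}.$$
In any law class, $\Delta^+(\delta)$ is the supremum of $V_\nu(G,\delta)-\int y\,d\nu$ over the laws that occur in the class.

**Theorem 5.4 (Reduction).** *Consider mean smoothing.*

1. *Let the noise be isotropic, let $(\nu,G)$ be feasible, let $\delta\ne0$, and put $\mathsf W=\operatorname{span}\{G,\delta\}$. Then*
$$V_\nu(G,\delta)=\inf_{\mu\in\mathsf W}\Big\{\mu\cdot G+\int_0^1Q_\nu(\xi)\,Q_{L_\delta(X)-\mu\cdot s(X)}(\xi)\,d\xi\Big\},\tag{3}$$
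*and the expression in braces is convex in $\mu$. The supremum defining $V_\nu$ is attained by a function of $\|x\|$ and the projection of $x$ on $\mathsf W$. For Gaussian noise, the projection alone suffices.*
2. *Conversely, let $p$ be $C^2$, not necessarily isotropic. If every nonempty class (1) with $G\ne0$ contains a function of $u\cdot x$ alone, then $p$ is Gaussian. Suppose in addition that, for some $R>0$, the point $Ru$ maximizes $\Delta^+$ on $\{\|\delta\|=R\}$ in all these classes. Then the covariance is a multiple of the identity.*

*Proof Sketch.* (See Appendices B.2 and B.3.) Conditioning on the stated variables preserves the objective and the gradient, but it changes the output law. An extreme point argument restores the law. For the converse, $\operatorname{sign}(v\cdot s-c)$ is the only member of its class. Hence every component of the score is univariate, which forces $\log p$ to be quadratic. ∎

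For an aligned perturbation, (3) has a single multiplier and the worst-case function depends only on $(u\cdot x,\|x\|)$. The class (1) is weakly compact in $L^2(p)$, so the supremum over it is attained. Theorems 5.2 and 5.4 therefore contain the theorem of Zhang and Frank.

### 5.3 Gaussian Noise with General Threat Models

Theorem 5.2 compares perturbations of equal length. Gaussian noise allows a complete comparison.

**Theorem 5.5 (Order of Perturbations).** *For Gaussian noise and $G,\delta,\delta'\in\mathbb R^d$, the following are equivalent.*

- *(a) $\|\delta\|\le\|\delta'\|$ and $G\cdot\delta\le G\cdot\delta'$.*
- *(b) $\delta'$ dominates $\delta$ on every law class with gradient $G$, for every $h$.*
- *(c) $\Delta^+(\delta)\le\Delta^+(\delta')$ for mean smoothing in every law class with gradient $G$.*

*Proof Sketch.* (See Appendix C.1.) We lengthen $\delta$ in an extra dimension that $f$ ignores, and return to $d$ dimensions by a conditional rearrangement. Theorem 5.2 then turns the perturbation toward $G$. Two-valued output laws show that both inequalities in (a) are necessary. ∎

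In a compact threat set, convex or not, it is thus enough to examine the points that are Pareto optimal for $(\|\delta\|,G\cdot\delta)$. For $\ell_q$ balls this search can be made explicit.

Let $G\ne0$, order the coordinates so that $|G_1|\ge\dots\ge|G_d|$, and set $b_i=|G_i|/|G_1|$. Let $1<q<\infty$ with $q\ne2$, and let $\lambda\in[0,1]$. Put $v_1(\lambda)=1$. For $i\ge2$, let $v_i(\lambda)$ be the smallest root (if $q<2$) or the largest root (if $q>2$) in $[0,1]$ of
$$v^{q-1}=\lambda v+(1-\lambda)b_i.\tag{4}$$

**Corollary 5.6 (Worst-Case Perturbation in $\ell_q$).** *For Gaussian noise, any law class with $G\neq0$ and any aggregator, the supremum of $\Delta^+$ over $\{\|\delta\|_q\le R\}$ equals:*

- *its value at $R\operatorname{sign}(G_1)e_1$, at $Ru$, or at $R\operatorname{sign}(G)$, for $q=1,2,\infty$ respectively;*
- *its supremum over the curve $\delta_i(\lambda)=R\operatorname{sign}(G_i)\,v_i(\lambda)/\|v(\lambda)\|_q$, $\lambda\in[0,1]$, for every other $q\in(1,\infty)$.*

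The proof is in Appendix C.2. The curve depends on neither the output statistics nor the aggregator.

For the $\ell_2$ ball, the worst-case function is explicit as well. Put
$$w_\mu(t)=e^{Rt-R^2/2}-\mu t,\qquad \phi_{\nu,\mu}(t)=Q_\nu\big(\mathbb P[w_\mu(Z)\le w_\mu(t)]\big).$$

**Corollary 5.7 (Optimal Function Form).** *Consider Gaussian noise, mean smoothing and a feasible pair $(\nu,G)$ with $G\ne0$. Let $R>0$. Exactly one pair $(f,\delta)$ maximizes $\mathbb Ef(X+\delta)$ subject to $\nu_f=\nu$, $G_f=G$ and $\|\delta\|\le R$. It is*
$$\delta^*=Ru,\qquad f^*(x)=\phi_{\nu,\mu}(u\cdot x),$$
*where $\mu\ge0$ solves $\mathbb E[Z\phi_{\nu,\mu}(Z)]=\gamma$. The left side of this equation is nonincreasing in $\mu$. The optimal value is*
$$\min_{\mu\ge0}\Big\{\mu\gamma+\int_0^1Q_\nu\,Q_{w_\mu(Z)}\Big\}.\tag{5}$$

The proof is in Appendix C.3. A maximizing pair in a law class is also optimal for its own output law. So *every* maximizing pair is aligned and univariate, in (1) and in any other law class with $G\neq0$.

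## 6 Estimation of Output Law and Gradient Norm

The value (5) is nondecreasing in $\gamma$, so an upper confidence bound on the gradient norm suffices. We combine the confidence band used by Kumar et al. (2020) with the U-statistic used by Zhang and Frank. Boundedness lets us avoid a normal approximation.

Consider Gaussian mean smoothing with $|f|\le M$, and independent noise samples $X_1,\dots,X_N$ with $N\ge2$. Let $\hat S(y)$ be the fraction of outputs above $y$, and define
$$\tau=\sqrt{\frac{\log(4/\alpha)}{2N}},\qquad \hat\theta=\frac1{N(N-1)}\sum_{i\ne j}f(X_i)f(X_j)\,X_i\cdot X_j,$$
$$\bar\gamma^2=\Big(\hat\theta+M^2\sqrt{\tfrac2\alpha\big(\tfrac4N+\tfrac{2d}{N(N-1)}\big)}\Big)_+,\qquad \Lambda_\mu(\xi)=\int_{1-\xi}^1\big(Q_{w_\mu(Z)}-1\big).$$

**Proposition 6.1.** *With probability at least $1-\alpha$, for all $R>0$ and $\mu\ge0$,*
$$\sup_{\|\delta\|\le R}\big(g_f(\delta)-g_f(0)\big)\le\mu\bar\gamma+\int_{-M}^M\ \max_{\xi\in[0,1],\ |\xi-\hat S(y)|\le\tau}\Lambda_\mu(\xi)\,dy,$$
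*and the corresponding bound holds for $-f$.*

The proof is in Appendix D.1.

## 7 Examples

Our comparisons are analytic and use population statistics. We report no experiments.

### 7.1 Gain in Certified Radius

For Gaussian mean smoothing, the class behind (5) is contained in the classes used by Zhang and Frank (2026), Kumar et al. (2020), and the value-and-gradient certificates of Mohapatra et al. (2020) and Levine et al. (2020). Our $\ell_2$ radius is therefore never smaller than theirs. It can be far larger than all of them at once.

**Proposition 7.1.** *Let $\nu$ put mass $\kappa$ on each of $\pm1$ and the rest on $0$. Let $M=1$, $\gamma=\kappa^2$ and $\epsilon=\kappa^{3/2}$. As $\kappa\to0$, the two-sided radius certified by (5) is $\Omega(\kappa^{3/8})$, while each of the four certificates above gives $O(\kappa^{1/2})$.*

The proof is in Appendix D.2.

### 7.2 A Constraint That Breaks Alignment

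Theorem 5.2 permits constraints on the trace of the Hessian. It cannot be extended to bounds on its operator norm.

For Gaussian mean smoothing, let $f=\mathbf 1\{1\le x_1\le2\}$. Then $u=e_1$, and the Hessian of $g_f$ at the origin is $\beta e_1e_1^\top$ with $\beta=\Phi'(1)-2\Phi'(2)>0$. If $f'$ has the same output law and gradient, and Hessian norm at most $\beta$, then
$$\mathbb E\big[(f'-f)(X)\,(X_1-1)(X_1-2)\big]=\partial_1^2g_{f'}(0)-\beta\le0.$$
The integrand is nonnegative, so $f'=f$. But $g_f(\delta)$ is maximal exactly when $\delta_1=3/2$. Hence (2) fails for some $\delta$ of every length greater than $3/2$.

## Impact Statement

This is theoretical work on robustness guarantees for scalar regression. The certificates concern the stability of a smoothed prediction under a stated threat model. They do not imply that the prediction is accurate.

---

# Appendix

Appendix A collects three lemmas on rearrangements. Appendix B completes the proofs for general noise, including both converses. Appendix C treats Gaussian noise. Appendix D proves the estimation and separation results. Expectations of functions on $\mathbb R^d$ are taken under $p$.

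## A Useful Lemmas

Let $\nu$ be a law supported in $[-M,M]$.

**Lemma A.1 (Hardy–Littlewood).** *On an atomless probability space, let $W$ be integrable. Then $\max_{Y\sim\nu}\mathbb E[YW]=\int_0^1Q_\nu Q_W$. If $W$ has a continuous distribution function $F$, the only maximizer is $Y=Q_\nu(F(W))$.*

*Proof.* Write
$$\mathbb E[YW]=-M\,\mathbb EW+\int_{-M}^M\mathbb E[W\mathbf 1\{Y>y\}]\,dy.$$
Since the space is atomless, $W=Q_W(\xi)$ for some uniform variable $\xi$. Among events of probability $a$, the event $\{\xi>1-a\}$ maximizes the integral of $W$. It does so uniquely, up to null sets, if $F$ is continuous. The choice $Y=Q_\nu(\xi)$ attains these maxima for all $y$ simultaneously. ∎

Write $f\prec\nu$ if $\mathbb Ef=\int y\,d\nu$ and $\mathbb E(f-c)_+\le\int(y-c)_+\,d\nu$ for all $c$. This implies $|f|\le M$.

**Lemma A.2 (Restoring the Output Law).** *Let $\mathcal A$ be a sub-$\sigma$-field on which the noise is atomless, and let $w$ be an integrable $\mathcal A$-measurable map into $\mathbb R^k$. The set $\mathcal Z=\{\mathbb E[fw]:f\prec\nu\}$ is compact and convex. Each of its points is attained by an $\mathcal A$-measurable function with law exactly $\nu$.*

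*Proof.* By Jensen's inequality, $f\prec\nu$ implies $\mathbb E[f\mid\mathcal A]\prec\nu$. Thus $\mathcal Z$ is the image of $K=\{f\ \mathcal A\text{-measurable}:f\prec\nu\}$. The set $K$ is convex, closed and bounded in $L^2$, hence weakly compact. The map $f\mapsto\mathbb E[fw]$ is weakly continuous on $K$, because $K$ is uniformly bounded and $w$ is an $L^1$ limit of bounded maps. This proves the first claim.

By the Krein–Milman theorem, the fiber in $K$ over any point of $\mathcal Z$ has an extreme point $f$. The gap
$$\Gamma(c)=\int(y-c)_+\,d\nu-\mathbb E(f-c)_+$$
is continuous, nonnegative, and zero outside $[-M,M]$. If $\Gamma\equiv0$, then $f$ has law $\nu$.

Otherwise, take a component $I$ of $\{\Gamma>0\}$. If $\mathbb P(f\in I)=0$, then $\Gamma$ is convex on $I$ and vanishes at its endpoints, which is impossible. So some $c_0\in I$ lies in the support of the law of $f$. Choose $\kappa>0$ with $\Gamma\ge\kappa$ on $I_0=[c_0-2\kappa,c_0+2\kappa]$.

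Split $\{|f-c_0|\le\kappa\}$ into $k+2$ sets in $\mathcal A$ of positive probability. Some nonzero combination $\eta$ of their indicators satisfies $\mathbb E\eta=0$, $\mathbb E[\eta w]=0$ and $|\eta|\le\kappa$. Replacing $f$ by $f\pm\eta$ leaves $\mathbb E(f-c)_+$ unchanged for $c\notin I_0$, and changes it by at most $\kappa$ for $c\in I_0$. Both $f+\eta$ and $f-\eta$ therefore lie in the fiber, contradicting extremality. ∎

**Lemma A.3 (Two-Valued Outputs).** *For Gaussian mean smoothing and $\|G\|<\sqrt{2/\pi}$, let*
$$U(G,\delta)=\sup\{\mathbb Ef(X+\delta):\ |f|\le1,\ \mathbb Ef=0,\ G_f=G\}.$$
*Then $U=V_\nu$ for $\nu$ uniform on $\{-1,1\}$, and $U$ is continuous in $G$. With $t_0=\Phi^{-1}(3/4)$,*
$$U(0,\delta)=1-2\,\mathbb P\big(|Z+\|\delta\||\le t_0\big).$$
*This value is strictly increasing in $\|\delta\|$. For $\|\delta\|\le1$ it is at least $c\|\delta\|^2$, with an absolute constant $c>0$.*

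The value at $G=0$ is the slab bound of Levine et al. (2020) and Mohapatra et al. (2020).

*Proof.* The conditions $|f|\le1$ and $\mathbb Ef=0$ are equivalent to $f\prec\nu$. So Lemma A.2 with $w=(x,L_\delta)$ gives $U=V_\nu$. Multiples of $\operatorname{sign}(u\cdot x)$ show that all the stated gradients are feasible. On this open ball $U(\cdot,\delta)$ is finite and concave, hence continuous.

The formula is clear for $\delta=0$. Otherwise let $r=\|\delta\|$ and $t=\delta\cdot x/r$. Choose $\mu$ so that the strictly convex function $e^{rt-r^2/2}-\mu t$ takes equal values at $\pm t_0$. By Lemma A.1, $f=\operatorname{sign}(|t|-t_0)$ maximizes $\mathbb E[f\,(L_\delta-\mu t)]$ among functions with law $\nu$. Its gradient is zero, so it attains $U(0,\delta)$. The derivative of the resulting value in $r$ is $4\Phi'(t_0)e^{-r^2/2}\sinh(t_0r)$, which gives the last two claims. ∎

## B Proofs for Section 5.2

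We use twice the following fact. For $v\ne0$, the function $s_v=v\cdot s$ has mean zero and is not almost everywhere zero. Indeed, $\int\nabla p=0$, and a probability density cannot be constant along all lines parallel to $v$.

### B.1 Necessity of Isotropy and Unimodality (Theorem 5.2, Part 2)

**Step 1 (Isotropy).** Some nonzero combination $f_0$ of the indicators of $d+1$ disjoint bounded annuli centered at the origin has $G_{f_0}=0$.

The linear map $f\mapsto G_f$ is onto $\mathbb R^d$, since $f=\operatorname{sign}(s_v)$ gives $v\cdot G_f>0$ for any $v\ne0$. Given a unit vector $u$, choose $f_1$ with $G_{f_1}=u$. For $\eta>0$, consider the class of functions with the same profile and gradient as $f_0+\eta f_1$. Its gradient is $\eta u$, and its members all have the same mean.

Since $f_0$ is a function of $\|x\|$, every member $f'$ satisfies $|f'-f_0|\le\eta\|f_1\|_\infty$ almost everywhere. Thus (2) gives
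$$g_{f_0}(\delta)\le g_{f_0}(\|\delta\|u)+2\eta\|f_1\|_\infty.$$
Letting $\eta\to0$ and varying $u$ and $\delta$ shows that $g_{f_0}$ is radial.

Now $g_{f_0}(-\delta)=(f_0*p)(\delta)$, so the product of Fourier transforms $\hat f_0\,\hat p$ is radial. The factor $\hat f_0$ is radial, real analytic and not identically zero. Hence it is nonzero on a dense, rotation-invariant set. By continuity $\hat p$ is radial, and so $p(x)=\psi(\|x\|)$ for some $\psi$.

**Step 2 (Unimodality).** Suppose that $\psi'>0$ on a nondegenerate compact interval $I\subset(0,\infty)$. Let $A=\{x:\|x\|\in I,\ x_1<0\}$ and $f=\mathbf 1_A$. Then
$$G_f=-\int_A\psi'(\|x\|)\frac{x}{\|x\|}\,dx$$
is a positive multiple of $e_1$.

Any function with the profile of $f$ is the indicator of a subset of the shell $\{\|x\|\in I\}$. Among these subsets, $A$ uniquely maximizes the first component of the gradient. So $f$ is the only function with its profile and gradient, and (2) gives $g_f(-re_1)\le g_f(re_1)$ for all $r>0$.

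Both sides are integrable in $r$, because $A$ is bounded. By Fubini's theorem and the symmetry of $p$,
$$\int_0^\infty\big[g_f(-re_1)-g_f(re_1)\big]\,dr=\int_A\int_{-|x_1|}^{|x_1|}p(t,x_2,\dots,x_d)\,dt\,dx>0.$$
This contradiction shows that $\psi$ is nonincreasing. ∎

### B.2 Reduction and Duality (Theorem 5.4, Part 1)

Let $P$ be the orthogonal projection on $\mathsf W$. Let $\mathcal A$ be generated by $(Px,\|x\|)$, or by $Px$ alone in the Gaussian case. It is atomless because $\mathsf W\ne\{0\}$. By isotropy $s(x)=k(\|x\|)x$ for a scalar function $k$, with $k\equiv1$ for Gaussian noise. The map $w=(Ps,L_\delta)$ is therefore $\mathcal A$-measurable, and it is integrable. Let $\mathcal Z\subset\mathsf W\times\mathbb R$ be the set in Lemma A.2.

Every feasible $f$ gives a point $(G,\mathbb Ef(X+\delta))\in\mathcal Z$. Conversely, each point $(G,y)\in\mathcal Z$ is attained by an $\mathcal A$-measurable $f$ with law $\nu$. This $f$ is invariant under $x\mapsto2Px-x$, so its gradient lies in $\mathsf W$ and equals $G$. Hence
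$$V_\nu(G,\delta)=\max\{y:(G,y)\in\mathcal Z\},$$
and the maximum is attained by a function of the stated form.

Since $\mathcal Z$ is compact and convex, the minimax theorem gives
$$V_\nu(G,\delta)=\max_{(a,y)\in\mathcal Z}\ \inf_{\mu\in\mathsf W}\big[y+\mu\cdot(G-a)\big]=\inf_{\mu\in\mathsf W}\Big[\mu\cdot G+\max_{(a,y)\in\mathcal Z}(y-\mu\cdot a)\Big].$$
The inner maximum is convex in $\mu$. By Lemmas A.1 and A.2 it equals the integral in (3). ∎

### B.3 Necessity of Gaussian Noise (Theorem 5.4, Part 2)

We use the classes (1) with $M=C=1$, in which the variance constraint is vacuous.

**Step 1 (Each component of the score is univariate).** Fix $v\ne0$. Call $c$ *admissible* if it lies in the interior of the range of $s_v$ and $\mathbb P(s_v=c)=0$. All but countably many points of that open interval are admissible.

For admissible $c$, let $f_c=\operatorname{sign}(s_v-c)$ and $A_c=\{s_v>c\}$. Then $0<\mathbb P(A_c)<1$ and $v\cdot G_{f_c}=2\,\mathbb E[s_v\mathbf 1_{A_c}]>0$. If $|f|\le1$ and $f$ has the same mean and gradient as $f_c$, then
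$$\mathbb E\big[(f_c-f)(s_v-c)\big]=0.$$
The integrand is nonnegative, so $f=f_c$. By hypothesis, $A_c$ therefore agrees up to a null set with $\{x:u_c\cdot x\in B_c\}$. Here $u_c$ is a unit vector, and both $B_c\subset\mathbb R$ and its complement have positive measure.

If $c<c'$ and $u_c,u_{c'}$ were not parallel, the empty set $A_{c'}\setminus A_c$ would have positive measure. So all the $u_c$ lie on one line $\ell_v$. A translation by $y\perp\ell_v$ preserves every $A_c$ up to a null set. It follows that $s_v(x+y)=s_v(x)$ for all $x$, since otherwise an admissible $c$ would separate the two values on an open set.

Writing $\Psi=-\log p$, we conclude that $\nabla^2\Psi(x)v=\nabla s_v(x)\in\ell_v$ for all $x$.

**Step 2 (The Hessian is constant).** Since $s_v$ is not constant, there is $x_0$ with $A=\nabla^2\Psi(x_0)\ne0$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$ and $a_1\ne0$.

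Fix $x$. By Step 1, $\nabla^2\Psi(x)e_1=k(x)Ae_1$ for a scalar $k(x)$. The symmetric matrix $B=\nabla^2\Psi(x)-k(x)A$ annihilates $e_1$, so its range is orthogonal to $e_1$. If $v_1\ne0$, then $Av$ has a nonzero first coordinate, and $Bv$ is a multiple of $Av$ by Step 1. Hence $Bv=0$ for all such $v$, and $\nabla^2\Psi(x)=k(x)A$.

No $a_i$ is zero, because $s_{e_i}$ is not constant. The mixed second derivatives of $\Psi$ vanish, so $\partial_i^2\Psi(x)=k(x)a_i$ depends only on $x_i$. This holds for each $i$, and $d\ge2$, so $k$ is constant. Thus $\Psi$ is quadratic and $p=\mathcal N(m,\Sigma)$.

**Step 3 (Isotropy).** After translating and whitening, the class (1) with $E=0$ has $\Delta^+(\delta)=U(\Sigma^{1/2}G,\Sigma^{-1/2}\delta)$. If $\Sigma$ is not a multiple of the identity, choose unit vectors with $\|\Sigma^{-1/2}u\|<\|\Sigma^{-1/2}u'\|$. Take $G=\eta u$. For small $\eta>0$, Lemma A.3 gives $\Delta^+(Ru)<\Delta^+(Ru')$, contrary to the hypothesis. ∎

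## C Proofs for Section 5.3

### C.1 Order of Perturbations (Theorem 5.5)

**Lemma C.1 (Lengthening).** *For Gaussian noise, suppose that $\|\delta\|\le\|\delta'\|$ and $G_f\cdot\delta=G_f\cdot\delta'$. Then there is $f'$ with $\nu_{f'}=\nu_f$ and $G_{f'}=G_f$ such that $f'(X+\delta')$ has the law of $f(X+\delta)$.*

*Proof.* Assume $r=\|\delta'\|>0$, since otherwise $f'=f$ works. Regard $f$ as a function $F$ on $\mathbb R^{d+1}$ that ignores the last coordinate. Its gradient is $\hat G=(G_f,0)$. At the perturbation
$$\hat\delta=\big(\delta,\sqrt{r^2-\|\delta\|^2}\big),$$
its output has the law of $f(X+\delta)$.

The pairs $(\hat\delta,\hat G)$ and $(\delta',G_f)$ have the same Gram matrix. We can therefore choose orthonormal coordinates in $\mathbb R^{d+1}$ and in $\mathbb R^d$ in which both pairs read $(re_1,\ ae_1+be_2)$, with $b\ge0$.

In these coordinates, let $Q_t$ be the quantile function of $F(t,W)$, where $W\sim\mathcal N(0,I_d)$. The map $(t,\xi)\mapsto Q_t(\xi)$ is Borel, since $Q_t(\xi)\le y$ exactly when $\mathbb P(F(t,W)\le y)\ge\xi$. Put
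$$\beta(t)=\mathbb E\big[h(Q_t(\Phi(Z)))\,Z\big].$$
Since $h$ is nondecreasing, Lemma A.1 gives $\beta(t)\ge\mathbb E[h(F(t,W))W_1]$. Hence $\mathbb E\beta(Z)\ge b\ge0$. By continuity, some $c\in[-\infty,\infty]$ satisfies $\mathbb E[\beta(Z)\operatorname{sign}(Z-c)]=b$. Define
$$f'(x)=Q_{x_1}\big(\Phi(\operatorname{sign}(x_1-c)\,x_2)\big).$$

Given the first coordinate, $f'$ and $F$ have the same conditional law. Their output laws therefore agree at $0$ and at $re_1$, and the first component of $G_{f'}$ is $a$. The second component is $b$ by the choice of $c$, and the others vanish. ∎

**(a) implies (b).** Since $d\ge2$, we can add to $\delta$ a vector orthogonal to $G$ to obtain $\delta''$ with $\|\delta''\|=\|\delta'\|$. By Lemma C.1, $\delta''$ dominates $\delta$. By Theorem 5.2, $\delta'$ dominates $\delta''$.

**(b) implies (c).** This follows from the definition of domination.

**(c) implies (a).** Take the class whose output law is uniform on $\{-K,K\}$. For large $K$, Lemma A.3 gives $\Delta^+(\delta)=K\,U(G/K,\delta)$. Dividing by $K$ and letting $K\to\infty$ yields $U(0,\delta)\le U(0,\delta')$. Hence $\|\delta\|\le\|\delta'\|$.

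If $G\ne0$, take instead $K=\gamma\sqrt{\pi/2}$. By Lemma A.1, the class consists of the single function $K\operatorname{sign}(u\cdot x)$. Then $\Delta^+(\delta)=K(2\Phi(u\cdot\delta)-1)$, so $G\cdot\delta\le G\cdot\delta'$. ∎

### C.2 Worst-Case Perturbation in $\ell_q$ (Corollary 5.6)

For $q=1,2,\infty$, the stated point maximizes both $\|\delta\|$ and $G\cdot\delta$ on the ball, so Theorem 5.5 applies.

For other $q$, rescale and orient the axes so that $R=1$ and $G$ is a positive multiple of $b$. By Theorem 5.5, it suffices to find, for every $y$ in the ball, a parameter $\lambda$ with
$$\|y\|\le\|\delta(\lambda)\|,\qquad b\cdot y\le b\cdot\delta(\lambda).\tag{6}$$

**Step 1 (Continuity).** Let $k_\lambda(v)=v^{q-1}-\lambda v$, so that (4) reads $k_\lambda(v)=b_ik_\lambda(1)$.

- If $q>2$, then $k_\lambda$ increases strictly from $0$ to $k_\lambda(1)$ on $I_\lambda=[\lambda^{1/(q-2)},1]$, which is a single point when $\lambda=1$. To the left of $I_\lambda$ it is nonpositive.
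- If $q<2$, then $k_\lambda$ is strictly concave. It increases strictly on $I_\lambda=[0,m_\lambda]$, where $m_\lambda$ is its maximizer in $[0,1]$. On $[m_\lambda,1]$ it is at least $k_\lambda(1)$.

In both cases $v_i(\lambda)$, for $i\geq2$, is the unique root in $I_\lambda$, and the endpoints of $I_\lambda$ are continuous in $\lambda$. This root has a closed graph as a function of $(\lambda,b_i)\in[0,1]^2$, so it is continuous. By approximation and compactness of $[0,1]$, it is enough to prove (6) when $1=b_1>\dots>b_d>0$.

**Step 2 (Stationarity).** Let $x$ maximize $\|x\|+b\cdot x$ among the points of the ball with $\|x\|\ge\|y\|$ and $b\cdot x\ge b\cdot y$. Then $x$ is Pareto optimal. Sign changes, exchanges and scaling show that $x_1\ge\dots\ge x_d\ge0$ and $\|x\|_q=1$.

Take powers coordinatewise. No direction $\omega$ satisfies all of $b\cdot\omega>0$, $x\cdot\omega>0$ and $x^{q-1}\cdot\omega<0$, since a small step along it would improve both objectives within the ball. By Gordan's alternative,
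$$\eta\,x^{q-1}=\beta x+\alpha b$$
for some $\alpha,\beta,\eta\ge0$ that are not all zero. The first coordinate shows that $\eta>0$. Dividing by $\eta x_1^{q-1}$, we find that $v=x/x_1$ satisfies (4) in every coordinate, for some $\lambda\in[0,1]$.

**Step 3 (Choice of root).** If $\lambda<1$, then $0<b_ik_\lambda(1)<k_\lambda(1)$ for $i\ge2$. By Step 1, equation (4) then has only one root in $[0,1]$, so $v=v(\lambda)$.

If $\lambda=1$, then $v$ consists of $j$ ones followed by zeros.

- Suppose $q>2$ and $j<d$. Put $\varepsilon$ in coordinate $j+1$ and multiply the other coordinates by $(1-\varepsilon^q)^{1/q}$. Then $\|x\|^2$ grows by $\varepsilon^2-O(\varepsilon^q)$, and $b\cdot x$ grows by $b_{j+1}\varepsilon-O(\varepsilon^q)$.
- Suppose $q<2$ and $j\ge2$. Replace $(x_1,x_2)$ by $((x_1^q+\varepsilon)^{1/q},(x_1^q-\varepsilon)^{1/q})$. Then $\|x\|^2$ grows by strict convexity of $t^{2/q}$, and $b\cdot x$ grows for small $\varepsilon$ because $b_1>b_2$.

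For small $\varepsilon>0$, both cases contradict Pareto optimality. So $v=v(1)$. Thus $x=\delta(\lambda)$ in every case, which proves (6). ∎

### C.3 Optimal Function Form (Corollary 5.7)

**Step 1 (The perturbation).** By Theorems 5.4 and 5.5, the maximum is attained with $\delta=Ru$. Let $(f,\delta)$ be feasible with $\delta\ne Ru$, so that $G\cdot\delta<R\gamma$. Lemma C.1 gives a feasible pair $(f'',\delta'')$ of equal value with $\|\delta''\|=R$ and $G\cdot\delta''=G\cdot\delta$. Apply Proposition 5.1 with $n$ proportional to $Ru-\delta''$. Both $n\cdot G$ and $n\cdot Ru$ are positive, so the value strictly increases. Hence $(f,\delta)$ is not optimal.

**Step 2 (The function).** Let
$$J(\mu)=\int_0^1Q_\nu Q_{w_\mu(Z)},\qquad \gamma_*=\mathbb E\big[Z\,Q_\nu(\Phi(Z))\big].$$
By (3), the optimal value is $\inf_{\mu\in\mathbb R}\{\mu\gamma+J(\mu)\}$. By Lemma A.1, $\gamma\le\gamma_*$. For $\mu\le0$ the function $w_\mu$ is increasing, so $\phi_{\nu,\mu}=Q_\nu\circ\Phi$.

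If $\gamma=\gamma_*$, Lemma A.1 shows that $\phi_{\nu,0}(u\cdot x)$ is the only feasible function. Its value is $J(0)$, so the infimum is attained at $\mu=0$.

Suppose that $\gamma<\gamma_*$. Testing with $Q_\nu(\Phi(\pm Z))$ gives $J(\mu)\ge|\mu|\gamma_*-M$, so the infimum is attained at some $\mu$. Every optimal $f$ then satisfies $\mathbb E[f(X)\,w_\mu(u\cdot X)]=J(\mu)$. Since $w_\mu$ is strictly convex, $w_\mu(Z)$ has a continuous distribution function. Lemma A.1 gives $f(x)=\phi_{\nu,\mu}(u\cdot x)$. The gradient constraint gives $\mathbb E[Z\phi_{\nu,\mu}(Z)]=\gamma<\gamma_*$, so $\mu>0$.

Finally, for every $\mu$, the number $-\mathbb E[Z\phi_{\nu,\mu}(Z)]$ is a subgradient of the convex function $J$ at $\mu$. This gives the stated monotonicity. It also shows that every solution of the equation for $\mu$ is a minimizer, and hence yields $f^*$. ∎

## D Proofs for Sections 6 and 7

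### D.1 Finite-Sample Validity (Proposition 6.1)

Let $S(y)=\mathbb P(f(X)>y)$. By Massart (1990),
$$\mathbb P\big(\sup_y|\hat S(y)-S(y)|>\tau\big)\le2e^{-2N\tau^2}=\alpha/2.$$

The statistic $\hat\theta$ has mean $\gamma^2$, and $\gamma\le M$. Its kernel has variance $\zeta_2\le M^4\,\mathbb E(X_1\cdot X_2)^2=M^4d$. The projection $f(X_1)\,X_1\cdot G_f$ of the kernel has variance $\zeta_1\le M^2\gamma^2\le M^4$. By Hoeffding (1948),
$$\operatorname{Var}\hat\theta=\frac{4(N-2)\zeta_1+2\zeta_2}{N(N-1)}\le M^4\Big(\frac4N+\frac{2d}{N(N-1)}\Big).$$
Chebyshev's inequality gives $\gamma\le\bar\gamma$ with probability at least $1-\alpha/2$.

By Theorem 5.5, the worst case on the ball is at $Ru$, where $u$ is any unit vector if $G_f=0$. By (3), the upward shift is at most
$$\mu\gamma+\int_0^1Q_{\nu_f}\big(Q_{w_\mu(Z)}-1\big)=\mu\gamma+\int_{-M}^M\Lambda_\mu(S(y))\,dy.$$
The equality uses $\mathbb Ew_\mu(Z)=1$ and the layer decomposition in the proof of Lemma A.1. The two confidence bounds now give the claim. The same two events serve for $-f$. ∎

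### D.2 Separation (Proposition 7.1)

Let $a=\Phi^{-1}(\kappa)$, and take $\kappa$ small enough that $a\le-1$. Then $\Phi'(a)\ge\kappa$. By Lemma A.2 and rotation invariance, the gradients feasible for $\nu$ form a ball of radius $\gamma_*=2\Phi'(a)$. So $\gamma=\kappa^2$ is feasible. Below, $r=\|\delta\|\le1$.

**Our certificate.** Taylor's formula in $r$ gives $\|L_\delta-1-\delta\cdot X\|_{L^4}\le C_0r^2$ for an absolute constant $C_0$. By Hölder's inequality, every $f$ with law $\nu$ and gradient $G$ satisfies
$$|g_f(\delta)-g_f(0)|\le|G\cdot\delta|+\big|\mathbb E[f\,(L_\delta-1-\delta\cdot X)]\big|\le\kappa^2r+C_0(2\kappa)^{3/4}r^2.$$
This is at most $\kappa^{3/2}$ when $r$ is at most a small constant times $\kappa^{3/8}$. Since (5) is exact, it certifies this radius.

**Mean, variance and gradient.** With $t=u\cdot x$, the function
$$f(x)=\sqrt\kappa\,\operatorname{sign}(|t|-t_0)+\gamma\sqrt{\pi/2}\,\operatorname{sign}(t)$$
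has mean $0$ and gradient $G$. For small $\kappa$ it satisfies $|f|\le1$, and its variance is $\kappa+\pi\kappa^4/2\le2\kappa$. So it belongs to the class (1) with the mean and variance of $\nu$. By Lemma A.3, its shift at $ru$ is at least $c\sqrt\kappa\,r^2$. The radius of Zhang and Frank is therefore $O(\kappa^{1/2})$. The value-and-gradient certificates use a larger class, so the same bound applies to them.

**Output law alone.** The function $Q_\nu(\Phi(u\cdot x))$ has law $\nu$. Its shift at $ru$ is
$$\Phi(a+r)-\Phi(a-r)\ge r\,\Phi'(a)\ge r\kappa.$$
Any certificate based on the output law alone therefore has radius at most $\kappa^{1/2}$. ∎
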